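# On the Direction of the Gaussian-Cosine RNA Velocity Walk: Backward Drift on Poisson Counts of Many Induced Genes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, Yang and Zhou (arXiv:2306.05707) showed that the Gaussian-cosine random walk on $n$ cells with $d$ genes has generator error $O(n^{-1/(d+2)})$ when the data have a smooth density. They suggested that the direction along a developmental backbone may survive in high dimension, and that a low effective dimension may improve the rate. We show that both expectations fail for unprocessed Poisson counts on a single trajectory, when $d$ is large and all genes are induced, with levels and slopes bounded above and below. (1) From a typical cell away from the start of the trajectory, the expected step goes backward in time, even with exact velocities. This holds for every $n$ above a constant and every bandwidth $\epsilon\le cd$. No choice of $n$ and $\epsilon$ makes the generator error small. (2) When $n\to\infty$, $\log n=o(d^{1/3})$ and $\epsilon=o(d)$, the mean first hitting time of the late cells is exponential in $d/\epsilon$, and we identify the exponent. (3) With known kinetics, the smallest generator error among all Markov chains built from the counts is of order $n^{-1}+d^{-1/4}$.

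## 1. Introduction

RNA velocity assigns a direction of change to each cell in a single-cell snapshot [1, 2]. Most downstream analyses turn these vectors into a random walk on the cells, and then read streamlines, fates and pseudo-times from the walk [2, 3]. The continuum limits of such walks were derived in [4].

For the Gaussian-cosine scheme, Li, Wang, Yang and Zhou [5] balanced bias against variance and obtained the error $O(n^{-1/(d+2)})$. This bound says little when there are thousands of genes. In [5, Section 4.2] they offer two reasons why the method might still work: the direction along the main backbone might remain accurate, and the effective dimension might be small. They leave the analysis open. They also ask for the large-sample behavior of the mean first hitting time, which they propose as a temporal distance.

Two lines of earlier work bear on these questions. Simulations and data analyses show that velocity plots are sensitive to preprocessing and to the neighbor graph [6, 7]. On the theoretical side, the closest result is due to Landa, Coifman and Kluger [8]. For a fixed number of points and growing dimension, they show that heteroskedastic noise biases the row-normalized Gaussian kernel toward points with little noise. Corrections with convergence guarantees are developed in [8, 9, 10].

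That bias is computed from the *typical* distance between two noisy points, so it does not tell us whether more cells cure the problem. Once $n$ is exponential in $d$, the neighbors of a cell are large-deviation events. For still larger $n$, they differ from it by only a few molecules. These are the sample sizes at which $n^{-1/(d+2)}$ becomes small, so a lower bound has to cover them. We obtain the following results for Poisson counts of induced genes, under assumption (A) below.

- **Direction of the walk.** For large $d$, the expected step from a typical cell is backward, uniformly in the sample size $n\ge n_0$ and the bandwidth $\epsilon\le cd$ (Theorem 1). The main ingredient is an inequality for the Gaussian-smoothed Poisson law (Lemma 1). Hence the generator error stays above a constant, although the backbone is one-dimensional (Corollary 1).
- **Transition time.** When $n\to\infty$, $\log n=o(d^{1/3})$ and $\epsilon=o(d)$, we find the exponential order of the forward hitting time. It depends on neither the starting cell nor the velocities (Theorem 2).
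- **Optimal accuracy.** When the kinetics are known, the best Markov generator built from the counts has error of order $n^{-1}+d^{-1/4}$ (Theorem 3). The failure is therefore caused by the kernel and not by a lack of information.

Sections 2, 3 and 4 treat these points in turn, and Section 5 discusses their scope. The two appendices contain the proof of Theorem 1.

## 2. Backward drift of the velocity-induced random walk

### 2.1 Problem setup

Let $s_g\in C^2[0,T]$ be the mean spliced count of gene $g=1,\dots,d$. We assume that for some $K\ge1$,

$$K^{-1}\le s_g\le K,\qquad K^{-1}\le \dot s_g\le K,\qquad |\ddot s_g|\le K. \tag{A}$$

This covers the on-stage model $\dot u_g=\alpha_g-\beta_gu_g$, $\dot s_g=\beta_gu_g-\gamma_gs_g$, started from zero at a fixed negative time, with rates in a compact subset of $(0,\infty)^3$.

Cell $i$ has a latent time $t_i\sim\mathcal U[0,T]$. Given $t_i$, its counts $S_{ig}$ are independent Poisson variables with means $s_g(t_i)$. This is the exact law of the stochastic transcription model started with no molecules [11]. We write $\mathrm{po}_\mu$ for the Poisson mass function and set

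$$\pi_t(x)=\prod_g\mathrm{po}_{s_g(t)}(x_g),\qquad q=\frac1T\int_0^T\pi_t\,dt .$$

Each cell also carries a velocity $v_i\in\mathbb R^d$. We only require that the triples $(t_i,S_i,v_i)$ be i.i.d. In particular, $v_i$ may be the exact velocity $\dot s(t_i)$, or the value computed from the cell's own spliced and unspliced counts with the true rates.

The Gaussian-cosine walk of [4, 5] has transition matrix $P=(p_{ij})$, where

$$p_{ij}=\frac{k_{ij}}{\sum_l k_{il}},\qquad k_{ij}=e^{-\|S_j-S_i\|^2/\epsilon}\,G\big(\cos\langle S_j-S_i,v_i\rangle\big)\quad(j\ne i).$$

Here $G$ is a fixed positive Lipschitz function on $[-1,1]$, such as the choice $G=\exp$ of [5]. We normalize $G(0)=1$ and fix $R$ with $R^{-1}\le G\le R$. The cosine is taken to be $0$ if either vector vanishes. We set $k_{ii}=0$, since a diagonal term only changes holding times.

Put

$$N(t)=\frac1d\sum_gs_g(t),\qquad F(t,t')=\frac1d\|s(t)-s(t')\|^2+N(t)+N(t').$$

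Two cells at times $t,t'$ have mean squared distance $dF(t,t')$. By (A), $F$ is bounded and Lipschitz uniformly in $d$. With $\ell_0=1/(4K^3)$, differentiation gives

$$\partial_{t'}F(t,t')\ge \frac1{K}\ \text{ for }t'\ge t,\qquad \partial_{t'}F(t,t')\ge \frac1{2K}\ \text{ for }t'\ge t-\ell_0. \tag{1}$$

For a Markov generator $Q$ on the cells, we measure accuracy along the backbone by

$$\operatorname{err}(Q)=\mathbb E\big(|M_1-1|+M_2\big),\qquad M_l=\sum_{j\ne1}Q_{1j}(t_j-t_1)^l .$$

By Taylor's formula, this controls the mean error of $Qf$ as an approximation of $f'$ for $f\in C^2[0,T]$. Up to constants, it equals the sum of these errors for $f=t$ and $f=t^2$.

Unless stated otherwise, positive constants $c,C$ depend only on $K,T,G$ and the number $\tau_0$ below. They may change from line to line.

### 2.2 An inequality for one gene

For $\theta\ge0$, $\mu>0$ and $a\in\mathbb Z$, define

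$$z_{\theta,\mu}(a)=\sum_{b\ge0}e^{-\theta(a-b)^2}\mathrm{po}_\mu(b).$$

This is the mean Gaussian affinity between the count $a$ and a population with mean $\mu$. The next lemma says that, on the logarithmic scale, a Poisson count always prefers a population whose mean is lower than its own.

**Lemma 1.** *Let $\theta>0$, $0<\lambda\le\mu$ and $X\sim\mathrm{Poisson}(\lambda)$. Then $\mathbb E\,\partial_\mu\log z_{\theta,\mu}(X)<0$.*

*Proof.* Write $z=z_{\theta,\mu}$. Since $\partial_\mu\mathrm{po}_\mu(b)=\mathrm{po}_\mu(b-1)-\mathrm{po}_\mu(b)$, we have

$$\partial_\mu\log z(a)=\rho(a)-1,\qquad \rho(a):=z(a-1)/z(a).$$

We first show that $\rho$ is increasing and strictly convex on $\mathbb Z$. Let

$$f(y)=\sum_{b\ge0}\frac{e^{by-\theta b(b-1)}}{b!},\qquad m=f'/f .$$

The function $f$ is the classical deformed exponential [12] in a logarithmic variable. Shifting the summation index gives $f'(y)=e^yf(y-2\theta)$. With $y_a=(2a-1)\theta+\log\mu$, we have $z(a)=e^{-\theta a^2-\mu}f(y_a)$, and hence

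$$\rho(a)=m(y_a)/\mu . \tag{2}$$

As $m'$ is a variance, $\rho$ is increasing.

Set $m_k(y)=m(y-2k\theta)$. Logarithmic differentiation of $m(y)=e^yf(y-2\theta)/f(y)$ yields $m_k'=m_k(1+m_{k+1}-m_k)$. The second difference $D=m_0-2m_1+m_2$ therefore satisfies

$$D'(y)=(1-m_0-m_1+m_2)\,D(y)+m_2\,D(y-2\theta), \tag{3}$$

as one checks by expanding both sides. As $y\to-\infty$, we have $m(y)\sim e^y$, so $e^{-y}D(y)\to(1-e^{-2\theta})^2>0$. At a first zero of $D$ we would have $D'\le0$, whereas (3) gives $D'>0$. Thus $D>0$ everywhere, and $\rho$ is strictly convex.

Now let $Y\sim\mathrm{Poisson}(\mu)$, and let $\xi$ be an independent integer variable with $\mathbb P(\xi=j)\propto e^{-\theta j^2}$. The mass function of $Y+\xi$ is proportional to $z$, so

$$\mathbb E\rho(Y+\xi)=\frac{\sum_{a\in\mathbb Z} z(a-1)}{\sum_{a\in\mathbb Z}z(a)}=1.$$

The variable $X$ is stochastically smaller than $Y$, and $\xi$ is symmetric and nondegenerate. Hence $\mathbb E\rho(X)\le\mathbb E\rho(Y)<\mathbb E\rho(Y+\xi)=1$. ∎

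### 2.3 Reversal at all large sample sizes

**Theorem 1 (Backward drift).** *Assume (A) and fix $\tau_0\in(0,T)$. There are $c>0$, $d_0$ and $n_0$, depending only on $K,T,G,\tau_0$, with the following property. For each $d\ge d_0$ there is a set $\mathcal X$ of count vectors, with $\pi_t(\mathcal X)\ge1-d^{-1/3}$ for all $t\in[\tau_0,T]$, such that*

$$\mathbb E\Big[\sum_jp_{1j}(t_j-t_1)\,\Big|\,S_1=x\Big]<0 \tag{4}$$

*for all $x\in\mathcal X$, all $n\ge n_0$ and all $0<\epsilon\le cd$. If in addition $n\le e^{cd}$, the left side of (4) is at most $-c$.*

Typical squared distances are of order $d$, so the condition $\epsilon\le cd$ only asks that the kernel be local. Inequality (4) needs no upper bound on $n$ and no lower bound on $\epsilon$.

The proof is in Appendix B. After averaging over the sample, the law of the next cell is a mixture of $q$ conditioned on balls around $x$, up to the velocity factor. The parameters $n$ and $\epsilon$ determine the mixing weights, so it suffices to show that every relevant ball favors earlier cells. Lemma 1 handles large balls, and a counting argument handles small ones.

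**Corollary 1 (No choice of parameters is accurate).** *Under (A), there are $c>0$ and $d_0$, depending only on $K,T,G$, such that for all $d\ge d_0$,*

$$\inf_{n\ge2,\ \epsilon>0,\ h>0}\operatorname{err}\big((P-I)/h\big)\ge c .$$

*Proof.* Apply Theorem 1 with $\tau_0=T/2$, and call its constant $c_0$. If $n\ge n_0$ and $\epsilon\le c_0d$, then (4) and Jensen's inequality give $\mathbb E|M_1-1|\ge q(\mathcal X)\ge1/3$.

In the remaining cases we claim that $h\,\mathbb EM_2\ge c$. For $n<n_0$, use $hM_2\ge\min_{j\ne1}(t_j-t_1)^2$. For $\epsilon>c_0d$, use $(n-1)p_{12}\ge R^{-2}e^{-\|S_1-S_2\|^2/\epsilon}$, which by Jensen's inequality gives

$$h\,\mathbb EM_2\ge R^{-2}\,\mathbb E\big[(t_2-t_1)^2e^{-F(t_1,t_2)/c_0}\big]\ge c.$$

This settles $h\le2T$. For $h>2T$ we have $|M_1|\le1/2$. ∎

**Remark 1.** The same proof works if the target speed $1$ is replaced by any function of $t_1$ bounded below by a positive constant. So the obstruction is not the normalization of the velocity by the cosine. Also, reversing time in Theorem 1 shows that when all genes are repressed, the walk drifts forward even if every velocity points backward. In both cases it moves toward lower expression.

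## 3. Transition time along the backbone

### 3.1 Problem setup

Fix $a\in(0,T)$ and let $A=\{j:t_j\ge a\}$ be the set of late cells. The temporal distance proposed in [5, Section 5] is the mean number of steps $\mathcal T_i^A$ needed to reach $A$ from cell $i$, given the data. Define

$$\Gamma(t)=\min_{t'\in[0,T]}F(t,t').$$

This function is uniformly Lipschitz, and

$$\Gamma(b)-\Gamma(t)\ge(b-t)/K\qquad(t\le b). \tag{5}$$

To see this, let $t'$ minimize $F(b,\cdot)$. If $t'\le t$, then $F(b,t')\ge F(t,t')+(b-t)/K$ by (1) and symmetry. Otherwise $F(b,t')\ge N(b)+N(t)\ge F(t,t)+(b-t)/K$.

### 3.2 Exponential order of the mean first hitting time

**Theorem 2.** *Assume (A) with fixed $K$ and $T$. Let $d,n\to\infty$ with $\log n=o(d^{1/3})$ and $\epsilon=o(d)$. Then, for any velocities,*

$$\max_{i\notin A}\Big|\frac\epsilon d\log\mathcal T_i^A-\big(\Gamma(a)-\Gamma(0)\big)\Big|\to0\quad\text{in probability}.$$

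*In the opposite direction, $\max_i\mathcal T_i^{A^c}\le C_a$ with probability tending to one, where $C_a$ depends only on $K,T,a$.*

The proof starts from the distance bias of [8] and continues with a metastability argument of Freidlin–Wentzell type [13].

*Proof.* Put $\Theta=d/\epsilon\to\infty$.

*Transition probabilities.* With probability $1-O(nde^{-d^{1/3}})$, no count exceeds $d^{1/3}$. Truncation at this level changes the means of $(S_{ig}-S_{jg})^2$ by $o(1)$. Given the times, Bernstein's inequality bounds the probability of a deviation $\eta d$ in a truncated squared distance by $2e^{-c_\eta d^{1/3}}$. A union bound gives

$$\max_{i\ne j}\big|d^{-1}\|S_i-S_j\|^2-F(t_i,t_j)\big|\to0$$

in probability. Moreover, with probability tending to one, all intervals of any fixed length contain a fixed positive fraction of the times. Hence, uniformly in $i\ne j$,

$$p_{ij}=n^{-1}\exp\big(-\Theta[F(t_i,t_j)-\Gamma(t_i)+o(1)]\big). \tag{6}$$

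We work on these events.

*Descent.* Fix $\eta>0$ and put $\ell=\min(\ell_0,\eta/2)$. Comparing with the time $t-\ell$ and using (1), we find

$$F(t,t')\ge\Gamma(t)+\frac{\ell}{4K}\qquad\text{if }t\ge\eta/2\text{ and }t'\ge t-\ell/2. \tag{7}$$

By (6), a step from a cell with $t_i\ge\eta$ goes back by at least $\ell/2$ with probability $1-o(1)$. So, with probability $1-o(1)$, the walk descends monotonically to $\{j:t_j<\eta\}$ in a bounded number of steps. Taking $\eta=a$ and repeating trials proves the second assertion. From now on let $\eta<\min(a,T-a,1/2)$.

*Lower bound.* Let $V_i=e^{\Theta(1-\eta)\Gamma(t_i)}$ and $V_*=e^{\Theta(1-\eta)\Gamma(\eta)}$. Writing $F=F(t_i,t_j)$, we get from (6)

$$p_{ij}V_j=n^{-1}V_i\exp\big(-\Theta[\eta(F-\Gamma(t_i))+(1-\eta)(F-\Gamma(t_j))+o(1)]\big).$$

Both differences in the exponent are nonnegative. Suppose $t_j\ge\eta$, and let $t=\min(t_i,t_j)$. Then $F-\Gamma(t)\ge c_\eta$, by (7) if $t\ge\eta/2$ and by (5) otherwise. Thus $(PV)_i\le V_i/2+V_*$ for every $i$.

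If the walk starts at a time below $\eta$, the mean of $V$ therefore never exceeds $2V_*$. At each step, the probability of being in $A$ is at most

$$\varrho=2e^{-\Theta(1-\eta)(\Gamma(a)-\Gamma(\eta))},$$

so the mean hitting time is at least $1/(4\varrho)$. By the descent property, $\mathcal T_i^A\ge1/(8\varrho)$ for every $i\notin A$.

*Upper bound.* Set $a_0=a$, and let $a_{l+1}$ minimize $F(a_l,\cdot)$, stopping when $a_L<\eta$. By (7), the sequence decreases and $L\le C_\eta$. Starting from a time below $\eta$, let the walk visit the windows $[a_l,a_l+\eta/(L+1)]$ in the order $l=L,\dots,0$.

The first step has cost $F-\Gamma\le C\eta$ in (6). Up to a total error $C\eta$, the other costs are

$$F(a_{l+1},a_l)-\Gamma(a_{l+1})=\Gamma(a_l)-\Gamma(a_{l+1}),$$

and these telescope. Including the initial descent, the walk reaches $A$ from any cell within a bounded number of steps with probability at least $e^{-\Theta(\Gamma(a)-\Gamma(0)+C\eta+o(1))}$. Repeating trials and letting $\eta\downarrow0$ completes the proof. ∎

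### 3.3 An explicit example

Suppose all genes have the same profile $s(t)$. Then $F(t,t')=(s(t)-s(t'))^2+s(t)+s(t')$, which is smallest when $s(t')=\max\{s(t)-\frac12,\,s(0)\}$. In the regime of Theorem 2, each step thus discards half a molecule per gene, until the walk reaches the earliest cells. If $s(a)\ge s(0)+\frac12$, then

$$\mathcal T_i^A=\exp\Big(\frac d\epsilon\Big[2s(a)-2s(0)-\frac14+o(1)\Big]\Big)\qquad\text{for every }i\notin A .$$

On this scale the hitting time forgets its starting point. Hitting times on large undirected geometric graphs do so too [14], for a different reason.

## 4. Optimal accuracy among all Markov chains

### 4.1 Problem setup

We now allow any generator $Q$ that is a measurable function of the spliced and unspliced counts. It may also use the true functions $u_g,s_g$, but not the latent times. Given $t_i$, the unspliced counts are independent Poisson variables with means $u_g(t_i)$, and are independent of $S_i$. In addition to (A), we assume $K^{-1}\le u_g\le K$ and $|\dot u_g|\le K$.

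### 4.2 The optimal rate

**Theorem 3.** *Under these assumptions, for all $n\ge2$ and $d\ge1$,*

$$c\,(n^{-1}+d^{-1/4})\le\inf_Q\operatorname{err}(Q)\le C\,(n^{-1}+d^{-1/4}).$$

A single latent time can be estimated to within $d^{-1/2}$. The further square root comes from the nonnegativity of jump rates: an accurate chain must make short jumps at a high rate, and this amplifies the uncertainty in its starting time.

*Proof. Lower bound.* Put $\mathcal E=\operatorname{err}(Q)$. With probability $1/n$, cell 1 is the latest cell, and then $M_1\le0$. Hence $\mathcal E\ge1/n$.

Suppose $\mathcal E\le1/8$, and let $\lambda=\sum_{j\ne1}Q_{1j}$. With probability at least $3/4$ we have $|M_1-1|+M_2\le4\mathcal E$. On this event, the Cauchy–Schwarz inequality $M_1^2\le\lambda M_2$ gives $\lambda\ge1/(16\mathcal E)$. Define

$$\tilde t=\lambda^{-1}\Big(\sum_{j\ne1}Q_{1j}t_j-1\Big),$$

with $\tilde t=0$ if $\lambda=0$. On the same event, $|\tilde t-t_1|=|M_1-1|/\lambda\le w:=64\mathcal E^2$.

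We apply Le Cam's two-point argument [15], and may assume $3w<T$. The variable $\tilde t$ depends on $t_1$ only through the counts of cell 1. Their laws at times $t$ and $t+3w$ have Kullback–Leibler divergence at most $Cdw^2$. By Pinsker's inequality, $\varphi(t)=\mathbb P(|\tilde t-t|\le w\mid t_1=t)$ satisfies

$$\varphi(t)+\varphi(t+3w)\le1+Cw\sqrt d.$$

Integrating over $[0,T-3w]$ gives $3/2\le1+Cw\sqrt d+6w/T$. Hence $\mathcal E\ge cd^{-1/4}$.

*Upper bound.* Since $\operatorname{err}(0)=1$, we may assume that $d$ is large. Project $d^{-1}\sum_gS_{ig}$ onto $[N(0),N(T)]$ and apply $N^{-1}$ to obtain an estimate $\hat t_i$. Its error $\xi_i=\hat t_i-t_i$ satisfies $\mathbb E[\xi_i^4\mid t_i]\le C/d^2$.

Divide $[0,T]$ into bins of length $h=T/\lceil d^{1/4}\rceil$, and assign cells to bins by $\hat t_i$. By Chebyshev's inequality, each bin $I$ has probability at least $ch$. Moreover,

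$$\mathbb E[\xi_i^2;\,\hat t_i\in I]\le\frac{Ch}d+\int_{\operatorname{dist}(t,I)>h}\frac{C\,dt}{d^2\operatorname{dist}(t,I)^2}\le\frac{Ch}d .$$

So $\mathbb E[\xi_i^2\mid\hat t_i\in I]\le C/d$.

For each cell $i$, find the first nonempty bin at least two places after its own, and let $J$ be the cell of least index there. Let $i$ jump only to $J$, at rate $1/\Delta$, where $\Delta=\hat t_J-\hat t_i\ge h$. If there is no such bin, let the row be zero.

Take $i=1$. The other cells miss $l$ specified bins with probability at most $e^{-cnhl}$. Therefore $\mathbb E[\Delta;\,J\text{ exists}]\le C(h+1/n)$, and

$$\mathbb P(J\text{ does not exist})\le\mathbb P(|\xi_1|>h)+\mathbb Ee^{-cn(T-t_1-3h)_+}\le C(h+1/n).$$

The index $J$ depends only on the bin labels, so $\mathbb E[\xi_J^2;\,J\text{ exists}]\le C/d$. When $J$ exists,

$$|M_1-1|\le|\xi_J-\xi_1|/h,\qquad M_2\le2\Delta+2(\xi_J-\xi_1)^2/h .$$

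Thus $\operatorname{err}(Q)\le C(h+n^{-1}+d^{-1/2}/h)$, which is the required bound. ∎

## 5. Discussion and conclusion

The estimate of [5] concerns a smooth density in fixed dimension, and our results do not contradict it. They show that it cannot be extended to raw counts by replacing $d$ with the dimension of the backbone. That substitution would predict the rate $n^{-1/3}$ here. Under (A) and for large $d$, the error instead stays above a constant for every sample size, and local kernels give the wrong sign.

The results have several limitations.

- They concern distances between unprocessed counts. We do not analyze size normalization, smoothing or projection on principal components. Our findings support the recommendation in [5] to reduce the dimension, as well as noise corrections such as [8, 10].
- All genes move in the same direction. For mixtures of induced and repressed genes, the contributions have opposite signs.
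- Theorem 1 describes one step, averaged over the other cells. The behavior over many steps is proved only in the range of Theorem 2.
- The threshold $d_0$ in our proof grows rapidly with $K$. We make no claim about its size for a particular data set.

## Appendix A. Proof of some lemmas

Throughout, $d$ is large, and all $o(1)$ terms are uniform as $d\to\infty$. We use the following consequence of Chebyshev's association inequality:

(∗) Reweighting the law of a variable $b$ by $e^{-\theta(a-b)^2}$, with $\theta\ge0$, does not increase any moment of $|a-b|$.

Let $t_*\in[\tau_0,T]$ and $X\sim\pi_{t_*}$. We call $x$ *$t_*$-typical* if

$$\sum_g4^{x_g}\le(e^{3K}+1)\,d \tag{8}$$

and

$$\Big|\frac1d\sum_g\big(\psi_g(x_g)-\mathbb E\psi_g(X_g)\big)\Big|\le d^{-1/9} \tag{9}$$

for all $t\in[0,T]$, all $\theta\in[0,\log d]$, and each of the four choices

$$\psi_g(a)=a\log s_g(t),\quad (a-s_g(t))^2,\quad \dot s_g(t)\Big(\frac1{a+1}-\frac a{s_g(t)^2}\Big),\quad\log z_{\theta,s_g(t)}(a).$$

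Let $\nu(t)=\pi_t(x)/(Tq(x))$ be the posterior density of the latent time given $x$, and let $\bar t$ be its mean.

**Lemma 2 (Typical cells).** *The vector $X$ is $t_*$-typical with probability at least $1-d^{-1/3}$. Every $t_*$-typical $x$ has the following properties.*

*(a) $\nu(t)\le Cd$ and $\nu(t)\le e^{-cd(t-t_*)^2+o(d)}$. In particular, $\bar t=t_*+o(1)$.*

*(b) For $y\sim\pi_t$, the variable $\|y-x\|^2$ has mean $d(F(t_*,t)+o(1))$ and variance at most $Cd$.*

*(c) There are constants $c_1,\eta_1>0$ such that, for $|t-t_*|\le\eta_1$,*

$$\sum_g\dot s_g(t)\Big(\frac1{x_g+1}-\frac{x_g}{s_g(t)^2}\Big)\le-c_1d .$$

*Proof.* Since $\mathbb E4^{X_g}\le e^{3K}$, Chebyshev's inequality shows that (8) fails with probability $O(1/d)$.

Each $\psi_g(a)$ and its first derivatives in $(t,\theta)$ are bounded by $C(1+a^2)$. For the fourth choice, use $\mathrm{po}_\mu(a)\le z_{\theta,\mu}(a)\le1$ for the function itself. For its derivatives use (∗), noting from (2) that $\mu\rho(a)$ is the reweighted mean of $b$.

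On a grid in $(t,\theta)$ of mesh $d^{-1/8}$, Chebyshev's inequality bounds all the deviations by $d^{-1/8}$, except with probability $O(d^{-1/2}\log d)$. Under (8) the averages are $C$-Lipschitz in $(t,\theta)$, and (9) follows.

For (a), the first choice of $\psi_g$ shows that $\log(\pi_t(x)/\pi_{t_*}(x))$ equals $-\mathrm{KL}(\pi_{t_*}\|\pi_t)+o(d)$. This is at most $-cd(t-t_*)^2+o(d)$. By (8), $|\partial_t\log\pi_t(x)|\le Cd$, so $q(x)\ge cd^{-1}\max_t\pi_t(x)$. Both bounds on $\nu$ follow.

Part (b) follows from the second choice and (8).

For (c), use the third choice. At $t=t_*$ the $g$-th summand has expectation $-\dot s_ge^{-s_g}/s_g\le-K^{-2}e^{-K}$, and this expectation is Lipschitz in $t$. ∎

For the next two lemmas, fix a $t_*$-typical $x$, a vector $v$, and a function $\chi$ on count vectors such that

$$R^{-1}\le\chi\le R,\qquad|\chi(y)-1|\le \operatorname{Lip}(G)\,|\cos\langle y-x,v\rangle|. \tag{10}$$

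Write $\Sigma_r=\{y:\|y-x\|^2=r\}$ and $B_r=\{y:\|y-x\|^2\le r\}$. For a set $E$ of count vectors, define

$$H(E)=\frac1T\int_0^T(t-\bar t\,)\sum_{y\in E}\chi(y)\pi_t(y)\,dt .$$

By the definition of $\bar t$, we have $H(\Sigma_0)=0$.

**Lemma 3 (Small spheres).** *For every sufficiently small constant $\delta>0$ and all large $d$, we have $H(\Sigma_r)<0$ for all integers $1\le r\le\delta d$.*

*Proof.* Take $\delta\le1/(4K)$. The constants in this proof do not depend on $\delta$. Fix $t$, write $y=x+b$, and put

$$w_g(j)=\frac{\mathrm{po}_{s_g(t)}(x_g+j)}{\mathrm{po}_{s_g(t)}(x_g)},\qquad Z_r=\sum_{\|b\|^2=r}\prod_gw_g(b_g),\qquad\zeta_r=\frac{Z_{r-1}}{Z_r},$$

where $w_g(j)=0$ if $x_g+j<0$. Let $\mathbb P_r$ be the law of $b$ under $\pi_t(\cdot\mid\Sigma_r)$. We have

$$w_g(1)=\frac{s_g}{x_g+1},\quad w_g(-1)=\frac{x_g}{s_g},\quad w_g(1)+w_g(-1)\ge\frac1K,\quad w_g(j)\le2^{x_g}K^{|j|}|j|!\,.$$

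*Step 1: the law of one coordinate.* A vector with $\|b\|^2=r-1$ has at least $d/2$ zero coordinates. Changing one of them to $\pm1$ produces a vector of squared norm $r$, and each such vector arises at most $r$ times. Hence $rZ_r\ge dZ_{r-1}/(2K)$, that is,

$$\zeta_r\le2Kr/d\le2K\delta .$$

For $1\le j^2\le r$, it follows that

$$\mathbb P_r(b_g=j)=w_g(j)\frac{Z_{r-j^2}}{Z_r}\,\mathbb P_{r-j^2}(b_g=0)\le w_g(j)\,\zeta_r\,(2K\delta)^{j^2-1}. \tag{11}$$

Summing over $j$ gives

$$\mathbb E_rb_g^2\le C\zeta_r2^{x_g},\qquad\mathbb E_r[b_g^2;\,|b_g|\ge2]\le C\delta\zeta_r2^{x_g}. \tag{12}$$

In particular $\mathbb P_{r-1}(b_g\ne0)\le C\delta2^{x_g}$, which is trivial for $r=1$. The equality in (11), taken at $j=\pm1$, now yields

$$\mathbb E_rb_g=\zeta_r\big(w_g(1)-w_g(-1)+O(\delta4^{x_g})\big). \tag{13}$$

Summing the first bound in (12) over $g$ and using (8) also gives $r\le C\zeta_rd$.

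*Step 2: the likelihood ratio decreases in time.* Let

$$L(b)=\partial_t\log\frac{\pi_t(x+b)}{\pi_t(x)}=\sum_g\frac{\dot s_g}{s_g}\,b_g .$$

As $b$ is an integer vector, $|L|\le K^2r$. For $|t-t_*|\le\eta_1$ and small $\delta$, (13), (8) and Lemma 2(c) give

$$\mathbb E_rL\le\zeta_rd\,(-c_1+C\delta)\le-cr .$$

If $v\ne0$, then (12), the Cauchy–Schwarz inequality and (8) give

$$\mathbb E_r|\cos\langle b,v\rangle|\le\frac1{\sqrt r}\sum_g\frac{|v_g|}{\|v\|}\,\mathbb E_rb_g^2\le C\zeta_r\sqrt{d/r}\le C\sqrt\delta .$$

If $v=0$, the cosine vanishes. By (10), $\mathbb E_r[\chi L]\le-cr+C\sqrt\delta\,r\le-cr/2$ for small $\delta$.

Set $\Phi(t)=\sum_{y\in\Sigma_r}\chi(y)\pi_t(y)/\pi_t(x)$, so that $(\log\Phi)'=\mathbb E_r[\chi L]/\mathbb E_r\chi$. Then $(\log\Phi)'\le-c$ on $I=\{t\in[0,T]:|t-t_*|\le\eta_1\}$, and $|(\log\Phi)'|\le K^2\delta d$ on all of $[0,T]$.

*Step 3: averaging over the posterior.* Since $\int(t-\bar t\,)\nu\,dt=0$,

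$$\frac{H(\Sigma_r)}{q(x)\Phi(\bar t\,)}=\int_0^T(t-\bar t\,)\Big(\frac{\Phi(t)}{\Phi(\bar t\,)}-1\Big)\nu(t)\,dt .$$

By Lemma 2(a), $\bar t\in I$, $\nu(I)\ge1/2$ and $\nu\le Cd$. The integral over $I$ is therefore at most $-c\int_I(t-\bar t\,)^2\nu\,dt\le-cd^{-2}$. The integral over the complement is at most $C\exp(K^2T\delta d-c\eta_1^2d+o(d))$, which is exponentially small when $\delta$ is small. ∎

Put $F_*=F(t_*,t_*)$ and $\kappa=\min(\ell_0,\tau_0)/(8K)$. The next proof estimates probabilities of balls by exponential tilting, as is standard in rate-distortion theory [16]. Lemma 1 supplies the sign.

**Lemma 4 (Large balls).** *For each fixed $\delta>0$ there is $c_\delta>0$ such that, for all large $d$,*

$$H(B_r)\le-c_\delta\,q(B_r)\qquad\text{whenever }\ \delta d\le r\le(F_*-\kappa)d .$$

*Proof.* Constants here may depend on $\delta$. Define

$$\Lambda(\theta,t)=\frac1d\log\sum_ye^{-\theta\|y-x\|^2}\pi_t(y)=\frac1d\sum_g\log z_{\theta,s_g(t)}(x_g).$$

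Under $\pi_t$ reweighted by $e^{-\theta\|y-x\|^2}$, the coordinates are independent, and $\|y-x\|^2$ has mean $-d\,\partial_\theta\Lambda$. Its variance $d\,\partial_\theta^2\Lambda$ is at most $Cd$, by (∗) and (8). Also, $\Lambda$ is convex in $\theta$, vanishes at $\theta=0$, and satisfies $\Lambda\ge d^{-1}\log\pi_t(x)\ge-C$. Together with Lemma 2(b), these facts give

$$F(t_*,t)-o(1)-C\theta\le-\partial_\theta\Lambda(\theta,t)\le C/\theta . \tag{14}$$

Choose a constant $\eta_2\in(0,\tau_0/3]$ such that $F(t_*,\tau)\ge F_*-\kappa/2$ for $\tau\in[t_*-3\eta_2,t_*]$. For each such $\tau$, (14) provides a $\theta$ at which the reweighted mean is $r-d^{2/3}$. It also shows that $\theta\in[\theta_0,\theta_1]$, for constants $0<\theta_0<\theta_1$.

By Chebyshev's inequality, the squared distance lies in $[r-2d^{2/3},r]$ with reweighted probability at least $1/2$. Undoing the reweighting gives

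$$\pi_\tau(B_r)\ge e^{d\Lambda(\theta,\tau)+\theta r-o(d)}.$$

For every $t$, Markov's inequality gives $\pi_t(B_r)\le e^{d\Lambda(\theta,t)+\theta r}$. Hence

$$\pi_t(B_r)\le e^{d[\Lambda(\theta,t)-\Lambda(\theta,\tau)]+o(d)}\,\pi_\tau(B_r). \tag{15}$$

The expectation in Lemma 1 is continuous in $(\theta,\lambda,\mu)$. By compactness, there is $c_2>0$ such that it is at most $-c_2$ whenever

$$\theta\in[\theta_0,\theta_1],\qquad\lambda,\mu\in[K^{-1},K],\qquad\mu\ge\lambda-c_2.$$

Let $\eta=\min(\eta_2,c_2/(3K))$, and apply this with $\lambda=s_g(t_*)$ and $\mu=s_g(t)$. The function $t\mapsto d^{-1}\sum_g\mathbb E\log z_{\theta,s_g(t)}(X_g)$ then has derivative at most $-c_2/K$ on $[t_*-3\eta,T]$. By (9), it differs from $\Lambda(\theta,t)$ by $o(1)$.

So (15) gives $\pi_t(B_r)\le e^{-cd}\pi_\tau(B_r)$ for all $t\ge t_*-\eta$ and $\tau\in[t_*-3\eta,t_*-2\eta]$. Averaging over $\tau$ and decreasing $c$, we obtain

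$$\pi_t(B_r)\le e^{-cd}q(B_r)\qquad(t\ge t_*-\eta).$$

Finally, $\bar t\ge t_*-\eta/2$ by Lemma 2(a). Splitting the integral that defines $H$ at $t_*-\eta$ yields

$$H(B_r)\le\Big(-\frac\eta{2R}(1-e^{-cd})+RTe^{-cd}\Big)q(B_r).\qquad∎$$

## Appendix B. Proof of Theorem 1

Let $\mathcal X$ be the set of vectors that are $t_*$-typical for some $t_*\in[\tau_0,T]$. Lemma 2 gives the required bound on $\pi_t(\mathcal X)$. Fix $x\in\mathcal X$ with a corresponding $t_*$, and take $n\ge3$.

Since $\sum_jp_{1j}=1$, we may replace $t_1$ in (4) by its conditional mean $\bar t$. We then condition further on $v_1=v$. All bounds below are uniform in $v$.

*Step 1: averaging over the other cells.* Put

$$k(y)=e^{-\|y-x\|^2/\epsilon}G(\cos\langle y-x,v\rangle),\qquad W=\sum_{j=3}^nk(S_j),\qquad\Omega(k)=(n-1)\,\mathbb E\frac k{k+W}.$$

Define

$$\omega(r)=\Omega(e^{-r/\epsilon}),\qquad\chi(y)=\frac{\Omega(k(y))}{\omega(\|y-x\|^2)}.$$

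The function $\omega$ is positive and decreasing. Since $\Omega(k)$ increases and $\Omega(k)/k$ decreases, $\chi(y)$ lies between $1$ and $G(\cos\langle y-x,v\rangle)$. So (10) holds. By exchangeability of cells $2,\dots,n$,

$$\mathcal D:=\mathbb E\Big[\sum_jp_{1j}(t_j-\bar t\,)\,\Big|\,S_1=x,\ v_1=v\Big]=\sum_{r\ge0}\omega(r)H(\Sigma_r). \tag{16}$$

*Step 2: distant cells have little weight.* Set

$$r_1=\lfloor(F_*-3\kappa)d\rfloor,\qquad r_2=\lfloor(F_*-2\kappa)d\rfloor,\qquad r_3=\lfloor(F_*-\kappa)d\rfloor .$$

By (1), the nonnegative Lipschitz function $F(t_*,\cdot)$ takes every value in $[F_*-4\kappa,F_*]$. Hence $r_1\ge\kappa d-1$, and Lemma 2(b) gives a constant $c_3\in(0,1)$ with

$$q(B_{r_1})\ge c_3,\qquad q(B_{r_2}\setminus B_{r_1})\ge c_3 . \tag{17}$$

Write $e_l=e^{-r_l/\epsilon}$. If some $S_j$ with $j\ge3$ lies in $B_{r_2}$, then $W\ge e_2/R$, and so

$$\frac{e_3}{e_3+W}\le2R\,\frac{e_3}{e_2}\cdot\frac{e_2}{e_2+W}.$$

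It follows that

$$\omega(r_3)\le2Re^{-\kappa d/(2\epsilon)}\omega(r_2)+n\,(1-q(B_{r_2}))^{n-2}.$$

If no $S_j$ with $j\ge3$ lies in $B_{r_1}$, then $W\le(n-2)Re_1$. Hence $\omega(r_1)\ge R^{-1}(1-q(B_{r_1}))^{n-2}$. Combining these bounds with (17), we get

$$\omega(r_3)\le\big(2Re^{-\kappa d/(2\epsilon)}+Rn(1-c_3)^{n-2}\big)\,\omega(r_1). \tag{18}$$

The factor in parentheses is as small as we wish, once $\epsilon/d$ is below a suitable constant and $n$ is above a suitable constant.

*Step 3: summation by parts.* The Poisson laws with means in $[K^{-1},K]$ have their largest atoms bounded away from $1$. So there is $c_4>0$ with $z_{1,\mu}(a)\le e^{-c_4}$ for all $a$ and all such means $\mu$. Fix $\delta<\min(\kappa,c_4)/2$ small enough for Lemma 3.

Define the nonnegative weights $a_r=\omega(r)-\omega(r+1)$ for $r<r_3$, and $a_{r_3}=\omega(r_3)$. Put

$$\Xi=\sum_{\delta d\le r\le r_3}a_r\,q(B_r).$$

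Keeping only the terms with $r\ge r_1$ shows that $\Xi\ge c_3\,\omega(r_1)>0$. By (16) and Lemmas 3 and 4,

$$\mathcal D\le\sum_{r=0}^{r_3}a_rH(B_r)+RT\,\omega(r_3)\le-c_\delta\,\Xi+RT\,\omega(r_3).$$

By (18), we can choose $c$ and $n_0$ so that, for all $n\ge n_0$ and $\epsilon\le cd$,

$$\omega(r_3)\le\min\Big(1,\frac{c_\delta}{2RT}\Big)\,\Xi .$$

Then $\mathcal D\le-c_\delta\Xi/2<0$. Averaging over $v_1$ proves (4).

*Step 4: the size of the drift.* The transition probabilities sum to one, and $\omega(0)\le n$. Therefore

$$1=\sum_y\omega(\|y-x\|^2)\chi(y)q(y)\le R\big(n\,q(B_{\delta d})+\Xi+\omega(r_3)\big)\le R\big(n\,q(B_{\delta d})+2\Xi\big).$$

Markov's inequality with $\theta=1$ gives $q(B_{\delta d})\le e^{(\delta-c_4)d}\le e^{-c_4d/2}$. If $n\le e^{c_4d/4}$ and $d$ is large, it follows that $\Xi\ge1/(4R)$, and so $\mathcal D\le-c_\delta/(8R)$. Decreasing $c$ if necessary completes the proof. ∎
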